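\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{proposition}{\bf Proposition}[section]

\newcommand{\Tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\tp}{^{\top}}
\newcommand{\Ebb}{{\mathbb E}\,}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\eb}{\mathbf e}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Db}{\mathbf D}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Mb}{\mathbf M}
\newcommand{\Rb}{\mathbf R}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Sigmab}{\boldsymbol{\Sigma}}

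\begin{document}

\title{An Elementary Proof of the Maximum Entropy Covariance Extension Theorem for Reciprocal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n+1$ matrix covariance lags form a positive definite block-Toeplitz matrix. Carli, Ferrante, Pavon and Picci showed that they extend to a positive definite block-circulant matrix of every sufficiently large period $N$. They also showed that, whenever $N>2n$ and such extensions exist, the one of maximum entropy has a banded inverse and therefore describes a {\em reciprocal process} of order $n$. In this paper we give a short, self-contained proof of both statements. An extension is obtained by running one linear regression along an arc of the discrete circle and adding up its rotations. Bandedness is obtained by moving the optimal covariance in one direction, the off-band part of its own inverse. No spectral factorization, Fourier transform, duality or general completion theorem is used. As a by-product, we show that an extension exists once $N\geq n-1+\frac{\pi}{2}n\sqrt{\kappa+1}$, where $\kappa$ is the condition number of the block-Toeplitz matrix, and that the constant $\pi/2$ cannot be lowered.
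\end{abstract}

\section{Introduction}

The values of a {\em reciprocal process} inside an interval are conditionally orthogonal to those outside, given the values at the boundary \cite{Jamison,LFK}. Carli, Ferrante, Pavon and Picci \cite{CFPP} studied stationary processes of this kind on the discrete circle $\Zbb_N$. They reduced their identification to a matrix problem: complete $n+1$ given covariance lags to a positive definite block-circulant matrix whose inverse is banded. Their main result \cite[Theorem 7.1]{CFPP} says that, when positive definite block-circulant completions exist, the one of maximum entropy has such an inverse. Three companion results complete the solution. Completions exist for all large $N$ if the block-Toeplitz matrix of the data is positive definite (Theorem 5.1). When they exist, a dual problem has a unique solution, which yields the optimal completion (Theorem 6.1), and the optimum persists among non-Gaussian densities (Theorem 7.2).

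The proof in \cite{CFPP} has a spectral half and a variational half. The first uses the Levinson--Whittle polynomial and its stability, a state space realization, the block Fourier transform and a tail estimate. The second uses two matrix multipliers, the behavior of the dual function at the boundary and at infinity, and an explicit projection onto the block-circulant matrices.

The variational half has since been shortened. Carli and Georgiou \cite{CG} showed by a symmetry argument that the unstructured maximum entropy completion of Dempster \cite{Dempster} is already block-circulant. Pavon and Ferrante \cite[Sections 4.2 and 8]{PF} replaced the multipliers by an orthogonality principle, and obtained existence in Dempster's problem from compactness; see also \cite{GJSW}. These are the shortest arguments known to us, and they take feasibility as a hypothesis. Lindquist and Picci \cite[Proposition 5]{LP} gave a second proof of feasibility, for scalar data and even periods. It passes to the limit in cones of trigonometric polynomials and identifies the limit by spectral factorization. Their theory is carried over to matrix data in \cite{LMP}.

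In this paper, after recalling why a banded inverse makes a process reciprocal (Section \ref{sec:rec}), we prove all four results from first principles. In Section \ref{sec:mep} the spectral half is replaced by a count: two points at distance $k\leq n$ lie together in exactly $L-k$ of the arcs of length $L=N-n$. In Section \ref{sec:var} the variational half is reduced to one perturbation of a determinant and the inequality $\log u\leq u-1$. The main proof ends there. Section \ref{sec:reconc} recovers the dual problem and the maximum likelihood estimate, and Section \ref{sec:size} gives a bound on $N$ with the best possible leading constant.

The ingredients are classical. The regression is the one underlying band extension on the line \cite{DG}. Averaging a matrix over rotations gives T. Chan's optimal circulant \cite{Chan}, which is known to preserve positivity \cite{Tyr}. The first-order condition is that of \cite{GJSW,PF}, and the entropy comparison is the standard one \cite{Dempster}, \cite[Chap. 12]{CT}. For the variational half alone, our saving over \cite{CG,PF} is modest. The main simplification is that the spectral half disappears.

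\section{Reciprocal processes on the discrete circle}\label{sec:rec}

Throughout, $m,n\geq1$ and $N>2n$ are integers,\footnote{Sections \ref{sec:rec}--\ref{sec:reconc} also cover the trivial case $n=0$, with an empty regression in Lemma \ref{lem:arcs}.} and $d:=mN$. Random vectors are real, with zero mean and finite variance. A $d\times d$ matrix $\Sb$ is divided into $m\times m$ blocks $\Sb_{st}$, indexed by $s,t\in\Zbb_N$. Let $\Ub$ be the orthogonal block shift, $(\Ub v)(t)=v(t+1)$. The matrix $\Sb$ is {\em block-circulant} if $\Sb_{s+1,t+1}=\Sb_{st}$ for all $s,t$, that is, if it commutes with $\Ub$. Its inverse, when it exists, is then block-circulant too. A process on $\Zbb_N$ is {\em stationary} if its covariance is block-circulant.

The {\em band} is the set of positions $(t+k,t)$ with $t\in\Zbb_N$ and $|k|\leq n$. A matrix is {\em banded} (of bandwidth $n$) if it vanishes outside the band. Writing out the trace, we see that
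\begin{equation}\label{eq:trace}
\Tr(\Mb\Xb)=0\qquad\mbox{if $\Mb$ is banded and $\Xb$ vanishes on the band.}
\end{equation}

\begin{definition}
A process $\yb$ on $\Zbb_N$ is {\em reciprocal of order $n$} if, for every arc $I$, the orthogonal projection of $\yb_I$ onto the span of the variables outside $I$ involves only those within cyclic distance $n$ of $I$.\footnote{This is the conditional orthogonality of \cite[Definition 3.1]{CFPP}. If fewer than $n$ points lie outside $I$, they are all boundary points and both conditions hold trivially.}
\end{definition}

\begin{proposition}\label{prop:rec}
{\em If the covariance of $\yb$ is positive definite and has a banded inverse $\Mb$, then $\yb$ is reciprocal of order $n$.}
\end{proposition}
\begin{IEEEproof}
Let $\eb:=\Mb\yb$, so that $\Ebb\eb\yb\tp=\Ib$, and let $J$ be the complement of $I$. Then
$$
\yb_I=\Mb_{II}^{-1}\eb_I-\Mb_{II}^{-1}\Mb_{IJ}\,\yb_J .
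$$
The first term is orthogonal to $\yb_J$, so the second is the projection. As $\Mb$ is banded, it involves only points within distance $n$ of $I$.
\end{IEEEproof}

\section{Maximum entropy on the discrete circle}\label{sec:mep}

\subsection*{Notations}
The data are real $m\times m$ matrices $\Sigma_0=\Sigma_0\tp,\Sigma_1,\ldots,\Sigma_n$. We set $\Sigma_{-k}:=\Sigma_k\tp$ and $\Tb_n:=[\Sigma_{i-j}]_{i,j=0}^n$. A symmetric matrix $\Sb$ {\em matches the data} if $\Sb_{t+k,t}=\Sigma_k$ for all $t\in\Zbb_N$ and $|k|\leq n$. An {\em extension} is a positive definite block-circulant matrix which matches the data. If $E_n$ denotes the first $n+1$ block columns of the identity, the extensions are the positive definite solutions of
\begin{equation}\label{eq:constr}
E_n\tp\Sb E_n=\Tb_n,\qquad \Ub\tp\Sb\Ub=\Sb .
\end{equation}
The entropy of a probability density $p$ on $\Rbb^d$ is $H(p):=-\int p\log p$. The zero-mean Gaussian density with covariance $\Sb>0$ is denoted by $g_{\Sb}$.

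\subsection*{The Maximum Entropy problem on $\Zbb_N$}

\begin{problem}[MEP]
Maximize $\det\Sb$ over all extensions $\Sb$.
\end{problem}

We call (MEP) {\em feasible} if an extension exists. The theorem of \cite{CFPP} reads as follows.

\begin{theorem}\label{thm:main}
{\em
\begin{enumerate}
\item[(i)] If $\Tb_n>0$, then (MEP) is feasible for all sufficiently large $N$.
\item[(ii)] For every $N>2n$ for which it is feasible, (MEP) has a unique solution $\Sigmab^o$. The inverse of $\Sigmab^o$ is symmetric, block-circulant and banded of bandwidth $n$, and no other extension has a banded inverse. In particular, $\Sigmab^o$ is the covariance of a stationary reciprocal process of order $n$.
\item[(iii)] For every such $N$, the density $g_{\Sigmab^o}$ is the unique maximizer of $H$ among the zero-mean densities whose covariance matches the data, whether block-circulant or not.
\end{enumerate}}
\end{theorem}

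We deal with feasibility first. On an arc, where the two ends do not have to meet, a process with prescribed lags can be built one step at a time. Summing its covariance over all rotations makes it stationary on the circle, but multiplies each lag by a known number. We therefore divide by that number beforehand.

\begin{lemma}\label{lem:arcs}
{\em Let $L:=N-n$ and $R_k:=\Sigma_k/(L-|k|)$ for $|k|\leq n$. If $\Rb:=[R_{i-j}]_{i,j=0}^n$ is positive definite, then (MEP) is feasible.}
\end{lemma}
\begin{IEEEproof}
Take $\xb(0),\ldots,\xb(n)$ with joint covariance $\Rb$, and regress the last vector on the others: $\xb(n)=F\xb_{[0,n)}+\xib(n)$. The residual $\xib(n)$ is orthogonal to $\xb_{[0,n)}$ and has positive definite variance. Continue by the same rule,
$$
\xb(t):=F\xb_{[t-n,t)}+\xib(t),\qquad n<t<L,
$$
where $\xib(t)$ has the variance of $\xib(n)$ and is orthogonal to all earlier variables. Every window $\xb_{[t-n,t]}$, $n\leq t<L$, has covariance $\Rb$. Indeed, if this holds at $t-1$, then $\xb_{[t-n,t)}$ has the covariance of $\xb_{[0,n)}$, because $\Rb$ is block-Toeplitz, and the same rule is applied to it. Each step adds an orthogonal term of full rank, so $\xb_{[0,L)}$ has a positive definite covariance.

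Put $\xb(t):=0$ for $L\leq t<N$. Let $\Gb$ be the covariance of the resulting process on $\Zbb_N$, and set
$$
\Sb:=\sum_{j=0}^{N-1}\Ub^{j}\Gb\,\Ub^{-j}.
$$
This matrix is symmetric and block-circulant. Each summand is positive definite on an arc and zero outside it. These arcs cover the circle, so $\Sb>0$. Finally, for $0\leq k\leq n$,
\begin{equation}\label{eq:count}
\Sb_{k0}=\sum_{j=0}^{L-1}\Ebb\xb(j+k)\xb(j)\tp=(L-k)R_k=\Sigma_k .
\end{equation}
Here no index wraps around, since $j+k\leq L-1+n<N$. The terms with $j+k<L$ equal $R_k$, and the others vanish.
\end{IEEEproof}

\section{Variational analysis}\label{sec:var}

Two more lemmas are needed. The first shows that an extension whose inverse is not banded can be improved.

\begin{lemma}\label{lem:band}
{\em If (MEP) is feasible, then it has a solution, and every solution has a banded inverse.}
\end{lemma}
\begin{IEEEproof}
The positive semidefinite block-circulant matrices which match the data all have trace $N\Tr\Sigma_0$, so they form a compact set. The determinant attains its maximum there. By feasibility the maximum is positive, so it is attained at an extension.

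Let $\Sigmab$ be any solution, and let $\Db$ be $\Sigmab^{-1}$ with its blocks on the band replaced by zeros. Then $\Db$ is symmetric and block-circulant, so $\Sigmab+\varepsilon\Db$ is an extension for small $|\varepsilon|$. Since $\Sigmab^{-1}-\Db$ is banded, \eqref{eq:trace} gives
$$
\frac{\det(\Sigmab+\varepsilon\Db)}{\det\Sigmab}
=1+\varepsilon\Tr(\Sigmab^{-1}\Db)+O(\varepsilon^2)
=1+\varepsilon\Tr(\Db\tp\Db)+O(\varepsilon^2).
$$
Maximality forces $\Db=0$.
\end{IEEEproof}

The second is Gibbs' inequality. For $\Mb>0$, write $\Phi(\Mb,\Sb):=\Tr(\Mb\Sb)-\log\det\Mb$.

\begin{lemma}\label{lem:gibbs}
{\em If $\Mb>0$ and $p$ is a zero-mean density with covariance $\Sb$, then
$$
2H(p)\leq d\log 2\pi+\Phi(\Mb,\Sb),
$$
with equality if and only if $p=g_{\Mb^{-1}}$ almost everywhere.}
\end{lemma}
\begin{IEEEproof}
With $g:=g_{\Mb^{-1}}$, the right-hand side is $-2\int p\log g$. From $\log u\leq u-1$ we get $-p\log p\leq -p\log g+g-p$, with equality exactly where $p=g$. Now integrate.
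\end{IEEEproof}

\vskip 1ex
\noindent{\bf Proof of Theorem \ref{thm:main}.}
In Lemma \ref{lem:arcs}, $L\Rb\to\Tb_n$ as $N\to\infty$. Hence $\Rb>0$ for all large $N$, which proves (i).

Assume feasibility. By Lemma \ref{lem:band} there are extensions with a banded inverse. Let $\Sigmab$ be any one of them and put $\Mb:=\Sigmab^{-1}$. If the covariance $\Sb$ of a zero-mean density $p$ matches the data, then $\Tr(\Mb\Sb)=\Tr(\Mb\Sigmab)$ by \eqref{eq:trace}. Lemma \ref{lem:gibbs} therefore gives
$$
2H(p)\leq d\log2\pi+\Phi(\Mb,\Sigmab)=2H(g_{\Sigmab}),
$$
with equality only for $p=g_{\Sigmab}$. Thus $g_{\Sigmab}$ is the unique maximizer described in (iii). This property determines $\Sigmab$, so only one extension has a banded inverse. By Lemma \ref{lem:band}, it is the one and only solution of (MEP). Its inverse is symmetric and block-circulant because $\Sigmab$ is, and Proposition \ref{prop:rec} gives the last assertion of (ii).
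\hfill$\Box$

\section{Reconciliation with duality and identification}\label{sec:reconc}

The remaining parts of the solution in \cite{CFPP} are now corollaries. Assume feasibility and put $\Mb^o:=(\Sigmab^o)^{-1}$. Lemma \ref{lem:gibbs}, with $p=g_{\Sigmab^o}$, shows that
\begin{equation}\label{eq:min}
\Mb^o\mbox{ is the unique minimizer of }\Phi(\,\cdot\,,\Sigmab^o)\mbox{ over all }\Mb>0 .
\end{equation}

For symmetric $\Lambda$ and $\Theta$, of orders $m(n+1)$ and $d$, let
$$
A(\Lambda,\Theta):=E_n\Lambda E_n\tp+\Ub\Theta\Ub\tp-\Theta,\qquad
J(\Lambda,\Theta):=\Tr(\Lambda\Tb_n)-\log\det A(\Lambda,\Theta).
$$
The dual function $J$ is considered on the set ${\cal L}_+$ of pairs in $(\ker A)^\perp$ with $A(\Lambda,\Theta)>0$. The next statement is \cite[Theorem 6.1]{CFPP}, with its tacit feasibility hypothesis made explicit. It also identifies $\Sigmab^o$ with the matrix constructed there.

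\begin{proposition}
{\em If (MEP) is feasible, $J$ has a unique minimum point $(\bar\Lambda,\bar\Theta)$ in ${\cal L}_+$, and $\Sigmab^o=A(\bar\Lambda,\bar\Theta)^{-1}$.}
\end{proposition}
\begin{IEEEproof}
Since $\Sigmab^o$ satisfies \eqref{eq:constr}, we have $J(\Lambda,\Theta)=\Phi(A(\Lambda,\Theta),\Sigmab^o)$. The map $A$ is a bijection from $(\ker A)^\perp$ onto its range. By \eqref{eq:min}, it suffices to show that $\Mb^o$ lies in this range. A symmetric $\Xb$ orthogonal to the range satisfies $E_n\tp\Xb E_n=0$ and $\Ub\tp\Xb\Ub=\Xb$. It therefore vanishes on the band, and is orthogonal to $\Mb^o$ by \eqref{eq:trace}.
\end{IEEEproof}

Next comes the identification result \cite[Theorem 4.1]{CFPP}.

\begin{proposition}
{\em Given independent samples $y^{(1)},\ldots,y^{(T)}\in\Rbb^d$, take as data
$$
\Sigma_k:=\frac{1}{TN}\sum_{r=1}^T\sum_{t\in\Zbb_N}y^{(r)}(t+k)\,y^{(r)}(t)\tp,\qquad 0\leq k\leq n.
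$$
If (MEP) is feasible for these data, then $\Mb^o$ is the unique maximizer of the Gaussian likelihood $\prod_r g_{\Mb^{-1}}(y^{(r)})$ over the positive definite banded block-circulant matrices $\Mb$.}
\end{proposition}
\begin{IEEEproof}
Up to a constant, the log-likelihood is $-\frac T2\Phi(\Mb,\hat\Sb)$, where $\hat\Sb:=\frac1T\sum_r y^{(r)}(y^{(r)})\tp$. As $\Mb$ is block-circulant, $\hat\Sb$ may be replaced by $\frac1N\sum_j\Ub^j\hat\Sb\,\Ub^{-j}$, which matches the data. By \eqref{eq:trace} it may then be replaced by $\Sigmab^o$, and \eqref{eq:min} applies.
\end{IEEEproof}

We can now compare Section \ref{sec:var} with its closest predecessors. The route through \cite{CG} first solves Dempster's unstructured problem, and then uses uniqueness and symmetry to return to block-circulant matrices. The principle of \cite{PF} places $(\Sigmab^o)^{-1}$ in the orthogonal complement of all admissible directions, and this complement must then be described. Lemma \ref{lem:band} is an instance of that principle. It needs neither step, because the single direction $\Db$ is admissible and is orthogonal to $\Sigmab^{-1}$ only when it is zero. One application of Gibbs' inequality then gives both uniqueness statements and the non-Gaussian case, with no separate appeal to strict concavity or to Shannon's theorem.

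\section{The size of the circle}\label{sec:size}

This section is not needed for Theorem \ref{thm:main}. It shows that the construction of Lemma \ref{lem:arcs} also gives a good estimate of $N$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Tb_n>0$. For scalar data, positive semidefinite circulant embeddings of size $O(\kappa n^2)$ were obtained in \cite{DMS}, and of size $O(\kappa^{1/2}n^{5/4})$ in \cite{ND}; we take these bounds from the account in \cite[Section 4]{NSS}. We have not found the following estimate in the literature. Its proof uses the sine window of the Fej\'er--Korovkin kernel. The example showing sharpness is a dilation of the known case $m=n=1$, for which see \cite{BJT} and \cite[Proposition 3.1]{CFPP2}.

\begin{theorem}\label{thm:size}
{\em If $\Tb_n>0$, then (MEP) is feasible whenever
\begin{equation}\label{eq:size}
N\geq n-1+\frac{\pi}{2}\,n\sqrt{\kappa+1}.
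\end{equation}
For no $n\geq1$ can $\pi/2$ be replaced by a smaller constant, even for scalar data.}
\end{theorem}
\begin{IEEEproof}
Note that \eqref{eq:size} implies $N>2n$. Let $L:=N-n$ and $\alpha:=\pi/(L+1)$. Let $(w_t)_{t\in\Zbb}$ be the unit vector proportional to $\sin((t+1)\alpha)$ for $0\leq t<L$, and zero elsewhere. Put $\rho_k:=\sum_t w_tw_{t+k}$, so that $\rho_0=1$ and $\rho_k=\rho_{-k}>0$ for $|k|\leq n$. Repeat the proof of Lemma \ref{lem:arcs} with $R_k:=\Sigma_k/\rho_k$, multiplying $\xb(t)$ by $w_t$ before forming $\Gb$. The factor $L-k$ in \eqref{eq:count} becomes $\rho_k$. It is therefore enough to show that this new $\Rb$ is positive definite.

For $0\leq t<L$ we have $w_{t-1}+w_{t+1}=2w_t\cos\alpha$, whence $\rho_1=\cos\alpha$. The translates $u_i:=(w_{t+i})_{t\in\Zbb}$ thus satisfy $|u_{i+1}-u_i|=2\sin(\alpha/2)<\alpha$. Let $a_i$ be $u_i$ minus the point halfway along the polygonal path $u_0,\ldots,u_n$. Then
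$$
1-\rho_{i-j}=\tfrac12|a_i-a_j|^2,\qquad r:=\max_i|a_i|<n\alpha/2 ,
$$
and \eqref{eq:size} gives $2r^2<2/(\kappa+1)\leq1$. For each coordinate $t$, let $B_t:=\diag\{a_0(t)I_m,\ldots,a_n(t)I_m\}$. The matrix $Q:=\sum_tB_t^2$ has spectral norm $r^2$. For any block matrix $\Xb=[\Xb_{ij}]_{i,j=0}^n$,
$$
K(\Xb):=\left[(1-\rho_{i-j})\Xb_{ij}\right]_{i,j=0}^n=\tfrac12(Q\Xb+\Xb Q)-\sum_tB_t\Xb B_t .
$$
Both terms have norm at most $r^2\|\Xb\|$, the second by the Cauchy--Schwarz inequality. Hence $\|K(\Xb)\|\leq2r^2\|\Xb\|$.

Scale the data so that the extreme eigenvalues of $\Tb_n$ have mean $1$. Then $\|\Tb_n-\Ib\|=1-2/(\kappa+1)$. Since $\Tb_n-\Ib=(\Rb-\Ib)-K(\Rb-\Ib)$, we obtain
$$
(1-2r^2)\,\|\Rb-\Ib\|\leq1-\frac{2}{\kappa+1}<1-2r^2 .
$$
So $\|\Rb-\Ib\|<1$, and $\Rb>0$.

For sharpness, let $m=1$, let $q\geq3$ be odd, and put $c:=\cos(\pi/q)$. Take $\Sigma_0=1$, $\Sigma_n=-c$ and all other lags zero. The extreme eigenvalues of $\Tb_n$ are $1\pm c$, so $\sqrt{\kappa+1}=1/\sin(\pi/(2q))$. Suppose that an extension exists for $N=nq$, and let $C>0$ be its principal submatrix on the points $0,n,\ldots,(q-1)n$. Let $P$ be the cyclic shift of order $q$ and $W:=2cI+P+P\tp$. The eigenvalues $2c+2\cos(2\pi j/q)$ of $W$ are nonnegative, since $q$ is odd, and $W\neq0$. Hence $\Tr(WC)>0$. But $\Tr(WC)=2cq-2cq=0$, a contradiction. Thus $N=nq$ is infeasible, while $N\to\infty$ and
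$$
\frac{N}{n\sqrt{\kappa+1}}=q\sin\frac{\pi}{2q}\longrightarrow\frac{\pi}{2}
$$
as $q\to\infty$.
\end{IEEEproof}

\section{Conclusions}

The maximum entropy theorem for stationary reciprocal processes has been derived from three elementary steps. Summing the rotations of a regression on an arc extends positive definite block-Toeplitz data to every large circle. On any circle with $N>2n$ that admits an extension, one perturbation shows that an extension of maximal determinant has a banded inverse. Gibbs' inequality then shows that this extension is unique, and optimal among all zero-mean densities matching the data. With a sine window, the first step also bounds the required period in terms of $n$ and $\kappa$, with the best possible leading constant and no dependence on the block size.

\end{document}
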